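# The sharp distance for convex optimization with outlier noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\alpha$-strongly convex, $\beta$-smooth function on $\mathbb R^d$ is given by a value oracle that may be wrong on a set with the volume of a radius-$K$ ball. With $\kappa=\beta/\alpha$, De, Khanna, Li and NikpeySalekde showed that the minimizer can be located to within $O(\sqrt\kappa K)$ when $d\ge100\log(\kappa+1)$. We determine the best possible distance, including its constant. As $d\to\infty$, uniformly over all $\kappa>1$, it equals

$$(1+o(1))\,\frac{\kappa-1}{2\sqrt\kappa}\,K\cdot\max_{k\in\{1,2,\dots\}}\sqrt{\frac{k}{k+1}}\;\kappa^{-k/(2d)}.$$

The formula has infinitely many phase transitions, at $\kappa=(4/3)^d,(9/8)^d,(16/15)^d,\dots$. We attain it in time polynomial in $d$ and $\log\kappa$. For any fixed approximation ratio above one, and $d$ large enough, our algorithm makes $\tilde O(d\min\{d,\kappa\})$ queries, compared with the earlier $\tilde O(d\kappa^2)$.

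## 1 Introduction

Work on convex optimization from noisy values usually assumes that every answer is nearly correct. De, Khanna, Li and NikpeySalekde [3] proposed a model in which the errors are arbitrary and only their extent is limited.

**The model.** The unknown function $f:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex and $\beta$-smooth, with minimizer $x^*$. An adversary fixes a measurable function $\hat f$ such that $\{f\ne\hat f\}$ has volume at most that of a radius-$K$ ball. A randomized algorithm knows $\alpha,\beta,K$, a point $x_0$ and a bound $R\ge\|x_0-x^*\|$. It queries $\hat f$ and must output a point near $x^*$. Throughout, $d\ge2$ and $\kappa=\beta/\alpha>1$.

The main theorem of [3] gives distance $1000\sqrt\kappa K$ with $\tilde O(d\kappa^2)$ queries, provided $d\ge100\log(\kappa+1)$. For $\kappa$ above an absolute constant and $d\ge1+\log\kappa$, the same paper constructs two indistinguishable functions with minimizers $\sqrt\kappa K/16$ apart. This leaves two questions. What is the true optimal distance? Can it be reached without a polynomial dependence on $\kappa$?

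### 1.1 Our results

Define

$$\theta=\frac{\kappa-1}{2\sqrt\kappa},\qquad M=\max_{k\in\{1,2,\dots\}}\sqrt{\frac{k}{k+1}}\;\kappa^{-k/(2d)},\qquad r^*=\theta MK.$$

All implicit constants below are absolute.

**Theorem 1.1 (Lower bound).** *There is an $r\ge e^{-O(\sqrt{(\log d)/d})}\,r^*$ such that, whenever $R\ge r$, every algorithm has an instance on which its output is at distance at least $r$ from $x^*$ with probability at least $1/d$. The number of queries is unrestricted.*

**Theorem 1.2 (Algorithm).** *For every integer $1\le m\le\sqrt d$ and every $\delta\in(0,1)$, there is an algorithm whose output $\hat x$ satisfies, with probability at least $1-\delta$,*

$$\|\hat x-x^*\|\le\exp\Big(O\Big(\frac1m+\frac{m\log d+\log(1/\delta)}{d}\Big)\Big)\,r^*.$$

*It makes $(2m)^{O(1)}\,d\min\{d,\kappa\}\log(2\kappa+R/r^*)$ queries. Its running time is polynomial in $d$, $\log(2\kappa+R/r^*)$ and $\log(1/\delta)$.*

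Let the *minimax distance* be the infimum of the distances that can be guaranteed, for every $R$, with probability greater than $1-1/d$. Taking $m=\lfloor\sqrt{d/\log d}\rfloor$ and $\delta=e^{-\sqrt d}$ gives the following.

**Corollary 1.3.** *For all $d\ge2$ and $\kappa>1$, the minimax distance is $e^{\pm O(\sqrt{(\log d)/d})}\,r^*$. The upper bound is attained in polynomial time.*

Comparing consecutive terms shows that $k$ attains the maximum in $M$ exactly when

$$1+\frac1{k(k+2)}\le\kappa^{1/d}\le1+\frac1{k^2-1},$$

with no upper constraint for $k=1$. In this range, the hard instances have their minimizers at the vertices of a regular $k$-simplex.

| Range of $\kappa$ | Possible minimizers | Minimax distance, up to $1+o(1)$ |
|---|---|---|
| $\kappa\ge(4/3)^d$ | two points | $\kappa^{(d-1)/(2d)}K/\sqrt8$ |
| $(9/8)^d\le\kappa\le(4/3)^d$ | triangle | $\kappa^{(d-2)/(2d)}K/\sqrt6$ |
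| $(16/15)^d\le\kappa\le(9/8)^d$ | tetrahedron | $\sqrt3\,\kappa^{(d-3)/(2d)}K/4$ |
| $\log\kappa=o(d)$ | simplex of growing dimension | $(\kappa-1)K/(2\sqrt\kappa)$ |

The constant is sharp as $d\to\infty$. For bounded $d$ we determine the distance only up to an absolute factor.

The query bound is nearly optimal for ill-conditioned functions. Distance $r$ implies objective error at most $\beta r^2/2$. So for $R\ge4r$, a result of Dorn et al. [4, Corollary 2.4] shows that $\Omega(d\min\{d,\sqrt\kappa,R/r\})$ queries are needed even without outliers. For fixed $m$, $\kappa\ge d^2$ and $R\ge4dr$, Theorem 1.2 matches this up to its one logarithmic factor.

### 1.2 Overview of techniques

As in [3], we avoid outliers by perturbing each query at random. The final error is proportional to the radius of the perturbation. We also randomize within the current localization body of a cutting-plane method, which costs no accuracy. Each long axis of that body supplies a factor of about $\sqrt\kappa$ in volume. Thus $k$ long axes let us shrink the perturbation by $\kappa^{-k/(2d)}$.

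If the body has only $k$ long axes, then $x^*$ is close to a known $k$-dimensional affine subspace, or *$k$-flat*. Jung's theorem [6] says that a set of diameter $D$ in such a flat has circumradius at most $D\sqrt{k/(2(k+1))}$. This explains the other factor in $M$. A direct use of Jung's theorem would need a net of size exponential in $k$. We instead find a center in polynomial time, by testing points near the facet centroids of an enclosing simplex.

**Organization.** Section 2 contains preliminaries, and Section 3 proves the lower bound. Section 4 proves Theorem 1.2 for $\kappa\le d$, and Sections 5 and 6 prove it for $\kappa>d$. Other related work appears in Appendix A.

## 2 Preliminaries

We write $\mathcal B(x,r)$ for a closed Euclidean ball, $\omega_d$ for the volume of the unit ball, $V=\omega_dK^d$, and $f^*=f(x^*)$. Running times count real arithmetic operations and draws of uniform random reals. After multiplying $f$ and $\hat f$ by a constant, we assume

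$$\beta=\kappa-1,\qquad\alpha=\beta/\kappa,\qquad\text{so that}\quad\theta^2=\beta^2/(4\kappa).$$

The proofs for this section are in Appendix B.

**Fact 2.1** ([13]). *For all $x,y\in\mathbb R^d$,*

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\frac\alpha2\|y-x\|^2+\frac{\|\nabla f(y)-\nabla f(x)-\alpha(y-x)\|^2}{2(\beta-\alpha)}.$$

**Fact 2.2.** *For $1\le k<d$, we have $\omega_k\omega_{d-k}\le(ed/k)^{k/2}\omega_d$.*

A *rounding* of a convex body $P$ is a point $c$ and an origin-centered ellipsoid $E$ with two properties. First, $c+2E\subseteq P\subseteq c+25dE$. Second, every hyperplane meeting $c+E$ leaves at most $9/10$ of the volume of $P$ on each side.

**Fact 2.3** ([2, 7, 9]). *Given a membership oracle for $P$, a point $c'$ and an origin-centered ellipsoid $E'$ with $c'+E'\subseteq P\subseteq c'+100dE'$, one can find a rounding with probability $1-\delta'$ in time polynomial in $d$ and $\log(1/\delta')$.*

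Our algorithms access the oracle only through probes. A *probe at $x$* queries $x,x+\tau e_1,\dots,x+\tau e_d$ and returns

$$g=\Big(\frac{\hat f(x+\tau e_i)-\hat f(x)}{\tau}\Big)_{i\le d},\qquad p=x-\frac g\beta,\qquad b=\hat f(x)-\frac{\|g\|^2}{2\beta}.$$

The probe is *clean* if all $d+1$ answers are correct.

**Lemma 2.4.** *Given $\eta,N>0$, one can compute $\tau>0$ such that every clean probe at a point $x$ with $\|x-x^*\|\le N$ satisfies*

$$b\ge f^*+\tfrac12\|p-x^*\|^2-\eta,\tag{1}$$

$$f^*\ge b-\langle g,p-x^*\rangle+\tfrac12\|p-x^*\|^2-\eta,\tag{2}$$

$$\langle g,p-x^*\rangle\ge\|p-x^*\|^2-2\eta.\tag{3}$$

We always draw $x$ from a known bounded set, so $N$ and $\tau$ can be fixed before $x$ is drawn. If $x$ has density at most $D$, a union bound then gives

$$\Pr[\text{the probe is not clean}]\le(d+1)VD.\tag{4}$$

In Sections 4–6 we set $\varepsilon=1/m$ and $\Lambda=(d^{Am}/\delta)^{1/d}$, where $A$ is a sufficiently large absolute constant.

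## 3 The lower bound

**Theorem 3.1.** *Let $1\le k<d$, and set*

$$w=K(4e\kappa d/k)^{-k/(2d)},\qquad r=\theta w\sqrt{k/(k+1)}.$$

*There are $\alpha$-strongly convex, $\beta$-smooth functions $f_0,\dots,f_k$ that all agree with one function $\hat f$ outside a set of volume at most $V$, and whose minimizers form a regular simplex of circumradius $r$ centered at the origin.*

*Proof.* For a $1$-strongly convex $\varphi:\mathbb R^d\to\mathbb R$, consider the Moreau envelope

$$x\mapsto\min_p\Big\{\varphi(p)+\frac\beta2\|x-p\|^2\Big\}.$$

It has the same minimizer as $\varphi$. Its convex conjugate is $\varphi^*+\|\cdot\|^2/(2\beta)$, which is $1/\beta$-strongly convex and $(1+1/\beta)$-smooth. Since $1+1/\beta=1/\alpha$, the envelope is $\beta$-smooth and $\alpha$-strongly convex.

Write points as $(t,y)\in\mathbb R^k\times\mathbb R^{d-k}$. Let $\Delta\subset\mathbb R^k$ be a regular simplex with vertices $z_0,\dots,z_k$, where $\|z_i\|=r$ and $\langle z_i,z_j\rangle=-r^2/k$ for $i\ne j$. Put $\sigma=\beta w/2$ and define

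$$\Psi(t,y)=\sigma\|y\|+(\sigma+r)\operatorname{dist}(t,\Delta),$$

$$\varphi=\tfrac12\|\cdot\|^2+\Psi,\qquad\varphi_i=\tfrac12\|\cdot\|^2+\max\{\Psi,\ r^2-\langle z_i,t\rangle\}.$$

Let $\hat f$ and $f_i$ be the envelopes of $\varphi$ and $\varphi_i$. We have $\varphi_i(t,y)\ge\frac12(\|t-z_i\|^2+\|y\|^2+r^2)$, with equality at $(z_i,0)$. Hence $(z_i,0)$ minimizes $f_i$.

Suppose that $f_i(x)\ne\hat f(x)$ at $x=(t,y)$, and let $p=(t',y')$ attain the minimum defining $\hat f(x)$. Since $\varphi_i\ge\varphi$ everywhere, we must have $\varphi_i(p)>\varphi(p)$. Therefore

$$\Psi(p)<r^2-\langle z_i,t'\rangle\le(1+1/k)r^2+r\operatorname{dist}(t',\Delta).$$

As $(1+1/k)r^2=\sigma^2/\kappa$, this gives $\|y'\|+\operatorname{dist}(t',\Delta)<\sigma/\kappa$.

Optimality of $p$ says that $\beta x=\kappa p+s$ for some $s\in\partial\Psi(p)$. The two blocks of $s$ have norms at most $\sigma+r$ and $\sigma$. It follows that

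$$\|y\|\le\frac{2\sigma}\beta=w,\qquad\|t\|\le w+\frac{(\kappa+1)r}{\beta}\le w+\frac{\kappa+1}{2\sqrt\kappa}w\le2\sqrt\kappa\,w.$$

By Fact 2.2, these points form a set of volume at most $\omega_k\omega_{d-k}(4\kappa)^{k/2}w^d\le V$. $\square$

*Proof of Theorem 1.1.* Let $k^*$ attain the maximum in $M$. Put $m_0=\lfloor\sqrt{d/\log d}\rfloor$, and apply Theorem 3.1 with $k=\min\{k^*,m_0\}$. Then

$$r\ge e^{-1/(2m_0)}(4ed)^{-m_0/(2d)}\,r^*\ge e^{-O(\sqrt{(\log d)/d})}\,r^*.$$

Run the algorithm on $\hat f$ with $x_0=0$. The mean squared distance from any output $\hat x$ to the $k+1$ minimizers is $\|\hat x\|^2+r^2$. So every output is at distance at least $r$ from one of them. For some $i$, this happens with probability at least $1/(k+1)\ge1/d$. $\square$

## 4 An algorithm for $\kappa\le d$

In this range it suffices to reach distance about $\theta K$. Let $\gamma=\varepsilon/(4\kappa)$.

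**Algorithm DESCEND.** Set $z=x_0$ and $w=R/\theta$. Repeat the following while $w>\Lambda K$, and then output $z$.

1. Draw $\xi$ uniformly from $\mathcal B(0,w)$. Probe at $z+\xi$ with $\eta=\varepsilon\theta^2w^2/4$.
2. Set $h=2(p-z)-g$ and $z\leftarrow z+\gamma h$.
3. Set $w^2\leftarrow(1-\varepsilon^2/(6\kappa))\,w^2$.

**Lemma 4.1.** *As long as all probes are clean, $\|z-x^*\|^2\le(1+2\varepsilon)\theta^2w^2$ at the start and end of each iteration.*

*Proof.* The bound holds initially. Consider one iteration, and put $u=x^*-z$, $a=p-z$ and $v=a-\beta\xi/(2\kappa)$. Since $g=\beta(\xi-a)$,

$$\langle g,a\rangle-\|a\|^2=\theta^2\|\xi\|^2-\kappa\|v\|^2,\qquad h=(\kappa+1)v-2\theta^2\xi.$$

Substituting $p-x^*=a-u$ in (3) and using the first identity gives

$$\langle h,u\rangle\ge\|u\|^2-\theta^2w^2+\kappa\|v\|^2-2\eta.$$

The second identity and $\theta^2\le\kappa/4$ give $\|h\|^2\le8\kappa^2\|v\|^2+2\kappa\theta^2w^2$. When we expand $\|u-\gamma h\|^2$ using these bounds, the coefficient of $\|v\|^2$ is $2\gamma\kappa(\varepsilon-1)\le0$. Hence

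$$\|u-\gamma h\|^2\le(1-2\gamma)\|u\|^2+2\gamma(1+\varepsilon)\theta^2w^2\le(1+2\varepsilon-2\gamma\varepsilon)\theta^2w^2.$$

This is at most $(1+2\varepsilon)(1-\varepsilon^2/(6\kappa))\theta^2w^2$. $\square$

*Proof of Theorem 1.2 for $\kappa\le d$.* There are $O(\kappa m^2\log(2+R/r^*))$ iterations. By (4) and $d\ge2$, the probability that some probe is not clean is at most

$$(d+1)\sum_{\text{iterations}}(K/w)^d\le(d+1)\cdot6\kappa m^2\Lambda^{-d}\le\delta.$$

Otherwise the output is within $(1+\varepsilon)\Lambda\theta K=(1+\varepsilon)\Lambda r^*/M$ of $x^*$. The theorem follows because $M\ge\sqrt{m/(m+1)}\,d^{-m/(2d)}$. $\square$

## 5 Cutting planes for $\kappa>d$

From now on $\kappa>d\ge m^2$, so $\beta>1$. All probes use $\eta=\varepsilon^2$. Rescale space and function values, preserving $\alpha$ and $\beta$, so that

$$\Lambda MK\sqrt\kappa/2=1.\tag{5}$$

The unit of length is now $\Lambda r^*\kappa/(\kappa-1)$. It therefore suffices to reach distance $1+O(\varepsilon)$.

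For a parameter $1\le k\le m$, put $G=1+1/k$ and $w=2\sqrt{G/\kappa}$. By (5) and the definition of $M$, we have $w\ge\Lambda K\kappa^{-k/(2d)}$. Thus

$$w\le3\varepsilon,\qquad V\le\Lambda^{-d}\kappa^{k/2}\omega_dw^d.\tag{6}$$

### 5.1 A certificate or a smaller flat

The next subroutine takes a ball $Q=\mathcal B(q,\rho)$ and the parameter $k$. A call is either *plain* or *tilted at a point $z$*. Let $C_0=240$ and $\varepsilon'=\varepsilon/(C_0+3)$.

**Algorithm CUT$(Q,k)$.** Set $P_0=\mathcal B(q,\rho+\varepsilon)$. For $j=0,1,\dots$:

1. Find a rounding $(c_j,E_j)$ of $P_j$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the semi-axes of $E_j$.
2. If $\sigma_k<\varepsilon\varepsilon'/(50d)$, return the flat through $c_j$ spanned by the $k-1$ longest axes.
3. Draw $s_j\in c_j+E_j$ and $\xi_j\in\mathcal B(0,w)$ uniformly and independently. Put $y_j=s_j+\xi_j$. Probe at $x_j=y_j$ in a plain call, and at $x_j=y_j+(y_j-z)/\beta$ in a tilted call. From the result $(g_j,p_j,b_j)$, define
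$$\ell_j(t)=\kappa\langle y_j-p_j,\,p_j-t\rangle.$$
4. Minimize $\max_{t\in Q}\sum_{i\le j}\lambda_i\ell_i(t)$ over probability vectors $\lambda$, to additive error $\varepsilon$. If the value found is at most $G+2\varepsilon$, return $\lambda$ and the probe results as a *certificate*.
5. Set $P_{j+1}=P_j\cap\{t:\ell_j(t)\ge\ell_j(s_j)\}$.

Since $g_j=\beta(x_j-p_j)$,

$$\ell_j(t)=\frac\kappa\beta\langle g_j,p_j-t\rangle\ \ \text{(plain)},\qquad\ell_j(t)=\langle g_j+z-p_j,p_j-t\rangle\ \ \text{(tilted)}.\tag{7}$$

We assume for now that all roundings are correct. Their failure probability is added at the end.

**Lemma 5.1.** *CUT has the following properties.*

1. *It stops after $O(d\log(\kappa+\rho))$ iterations.*
2. *All its probes are clean with probability at least $1-\Lambda^{-d}d^{O(k)}$.*
3. *Suppose that $\operatorname{dist}(x^*,Q)\le C_0$ and that $\ell_j(x^*)\ge-C_0$ for all $j$. Then any flat it returns is within distance $\varepsilon$ of $x^*$.*

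*Proof.* Put $n_i=\|y_i-p_i\|$. Whatever the oracle answers,

$$\ell_i(s_i)\le\kappa n_i(w-n_i)=G-\kappa(n_i-w/2)^2.\tag{8}$$

Suppose iteration $j$ is reached. No certificate has been found, so by the minimax theorem there is a $t_0\in Q$ with $\ell_i(t_0)\ge G+\varepsilon$ for all $i<j$. (For $j=0$, take any $t_0\in Q$.) In particular, $n_i>0$ for these $i$.

*Part 1.* By (8), the distance from $t_0$ to the $i$-th cutting hyperplane is at least

$$\frac{\varepsilon/\kappa+(n_i-w/2)^2}{n_i}\ge\frac{\varepsilon w}8.$$

Here we use $1/\kappa\ge w^2/8$ when $n_i\le w$, and the squared term when $n_i>w$. Hence $P_j\supseteq\mathcal B(t_0,\varepsilon w/8)$. Each cut removes at least a tenth of the volume, and $\varepsilon w\ge2/\kappa$. The bound on the number of iterations follows.

*Part 2.* Consider an iteration that makes a probe. The ball just found gives $\sigma_d\ge\varepsilon w/(200d)$. Line 2 gives $\sigma_k\ge d^{-O(1)}\sqrt\kappa\,w$. By (6),

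$$V/\operatorname{vol}(E_j)\le\Lambda^{-d}d^{O(d)}.\tag{9}$$

We bound the density of $y_j$, conditioned on the past, in two ways. Both bounds apply to $x_j$ too, because the map $y_j\mapsto x_j$ is the identity or a dilation by a factor above one.

First, the density is at most $1/\operatorname{vol}(E_j)$.

Second, the density at $y$ equals $\Pr[\|s_j-y\|\le w]/(\omega_dw^d)$. The projection of $s_j$ onto the $k$ longest axes has density at most $\omega_{d-k}/(\omega_d\sigma_k^k)$. By Fact 2.2,

$$\Pr[\|s_j-y\|\le w]\le(ed)^{k/2}(w/\sigma_k)^k\le d^{O(k)}\kappa^{-k/2}.$$

By (6), the density times $V$ is then at most $\Lambda^{-d}d^{O(k)}$.

Let $\pi_j$ be the conditional probability that probe $j$ is not clean, and let $J$ be the index of the last probe. In every execution,

$$\operatorname{vol}(E_j)\ge(25d)^{-d}\operatorname{vol}(P_j)\ge(25d)^{-d}(10/9)^{J-j}\operatorname{vol}(E_J).$$

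Combining this with (4), and with (9) at iteration $J$, gives

$$\pi_j\le\Lambda^{-d}\min\{d^{O(k)},\ d^{O(d)}(9/10)^{J-j}\}.$$

Use the first bound for the last $O(d\log d)$ probes and the second for the others. In every execution this yields $\sum_j\pi_j\le\Lambda^{-d}d^{O(k)}$. The failure probability is at most $\mathbb E\sum_j\pi_j$.

*Part 3.* Suppose a flat is returned at iteration $j$. Put $t_1=t_0+\varepsilon'(x^*-t_0)$. Then $\operatorname{dist}(t_1,Q)\le\varepsilon'C_0\le\varepsilon$, and for $i<j$,

$$\ell_i(t_1)\ge(1-\varepsilon')(G+\varepsilon)-\varepsilon'C_0\ge G\ge\ell_i(s_i).$$

So both $t_0$ and $t_1$ lie in $P_j\subseteq c_j+25dE_j$. It follows that $x^*\in c_j+(50d/\varepsilon')E_j$. Its distance from the flat is at most $50d\sigma_k/\varepsilon'<\varepsilon$. $\square$

In a plain call with clean probes, (3) and (7) give $\ell_j(x^*)\ge-4$, so the second hypothesis of Part 3 holds. Since $\kappa/\beta>1$, a certificate from a plain call satisfies

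$$\sum_j\lambda_j\langle g_j,p_j-t\rangle\le G+2\varepsilon\qquad\text{for all }t\in Q.\tag{10}$$

If the probes are clean and $x^*\in Q$, then (3), (10) and Jensen's inequality give

$$\Big\|\sum_j\lambda_jp_j-x^*\Big\|^2\le1+\frac1k+4\varepsilon.\tag{11}$$

This suffices when $k=m$. The rest of the paper removes the term $1/k$ when $x^*$ is near a known $k$-flat.

### 5.2 A distance test

**Lemma 5.2.** *There is an absolute constant $C_1$ with the following property. Suppose we are given $q_0$ and $z$ with $\|q_0-x^*\|\le3$ and $\|z-x^*\|\le8$. If their probes are clean, at most two calls to CUT with parameter $k$ produce either a $(k-1)$-flat within $\varepsilon$ of $x^*$, or a pair $(a,h)\in\mathbb R\times\mathbb R^d$ such that*

$$\|t-z\|^2\le\min\{2G+C_1\varepsilon-a,\ \ a+\langle h,t-z\rangle\}\qquad\text{for all }t\in\mathcal B(x^*,2\varepsilon).\tag{12}$$

*Proof.* Make a plain call on $\mathcal B(z,2\varepsilon)$, and a call tilted at $z$ on $\mathcal B(q_0,3)$.

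The plain call meets the hypotheses of Lemma 5.1(3). In the tilted call, $x^*\in Q$, $\|y_j-x^*\|\le10$ and $\|x_j-x^*\|\le28$. By (3), $\langle x_j-p_j,p_j-x^*\rangle\ge-2$, and hence $\|p_j-x^*\|\le29$. Now (3) and (7) give

$$\ell_j(x^*)\ge\langle z-x^*,p_j-x^*\rangle-2\eta\ge-C_0.$$

So we are done if either call returns a flat. Assume that both return certificates. Fix $t\in\mathcal B(x^*,2\varepsilon)$, and note that $\|t-z\|\le10$.

*The plain call.* Here $\|x_j-z\|\le6\varepsilon$ for all $j$. Suppose first that $\|p_j-x_j\|\ge10\varepsilon$ for some $j$. Let $n$ be the unit vector in the direction $p_j-x_j$. By (3), $\langle n,x^*-p_j\rangle\ge-\varepsilon$. Hence

$$\langle n,t-z\rangle\ge-2\varepsilon-\varepsilon+10\varepsilon-6\varepsilon=\varepsilon,$$

and $(a,h)=(-100,\,200n/\varepsilon)$ satisfies (12).

Otherwise every $p_j$ is within $16\varepsilon$ of $z$, so $\|p_j-x^*\|^2=\|t-z\|^2\pm O(\varepsilon)$. Put $\bar b=\sum_j\lambda_jb_j$ and $\bar g=\sum_j\lambda_jg_j$. Average (1) and (2), and apply (10) at the point $z+x^*-t\in Q$. This gives

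$$\bar b\ge f^*+\tfrac12\|t-z\|^2-O(\varepsilon),\tag{13}$$

$$f^*\ge\bar b-G+\langle\bar g,t-z\rangle+\tfrac12\|t-z\|^2-O(\varepsilon).\tag{14}$$

*The tilted call.* By (7), inequality (2) can be rewritten as

$$b_j-\tfrac12\|p_j-z\|^2\le f^*-\tfrac12\|x^*-z\|^2+\ell_j(x^*)+\eta.$$

Let $U$ be the minimum of the left side over the probes of this call, attained at $(b,p)$. The certificate implies that $\ell_j(x^*)\le G+2\varepsilon$ for some $j$. Thus

$$U\le f^*-\tfrac12\|t-z\|^2+G+O(\varepsilon).\tag{15}$$

By (1) and $\|p-x^*\|\le29$, we also have $f^*\le b-\frac12\|p-t\|^2+O(\varepsilon)$. Expanding around $z$, this reads

$$f^*\le U+\langle p-z,t-z\rangle-\tfrac12\|t-z\|^2+O(\varepsilon).\tag{16}$$

*Combining the calls.* Put $a_0=U-\bar b+G$ and $h=p-z-\bar g$. Inequalities (13) and (15) give $\|t-z\|^2\le2G-a_0+O(\varepsilon)$. Inequalities (14) and (16) give $\|t-z\|^2\le a_0+\langle h,t-z\rangle+O(\varepsilon)$. Take $a=a_0+C_1\varepsilon/2$ with $C_1$ large enough. $\square$

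## 6 Attaining Jung's bound efficiently

Let $T\subset\mathbb R^k$ be a simplex with vertices $v_0,\dots,v_k$ and centroid $\bar v$. Its *test points* are

$$z_i=\frac{\varepsilon v_i+\sum_{j\ne i}v_j}{k+\varepsilon}=\frac{(k+1)\bar v-(1-\varepsilon)v_i}{k+\varepsilon},\qquad0\le i\le k.$$

They lie just inside the facet centroids, and their average is $\bar v$. Klee [8] showed that the facet centroids of a minimum-volume enclosing simplex belong to the enclosed convex body. We need a quantitative form of this, which we obtain from the update rule of Yamnitsky and Levin [15].

**Lemma 6.1.** *Let $\psi$ be an affine function that is positive at some vertex of $T$ and nonpositive at some test point. One can compute a simplex $T'\supseteq T\cap\{\psi\ge0\}$ with $\operatorname{vol}T/\operatorname{vol}T'\ge1+\varepsilon^2/(4k^2)$.*

*Proof.* Relabel and scale so that $\psi(v_0)=\max_j\psi(v_j)=1$. Put $y_j=-\psi(v_j)\ge-1$. The hypothesis on the test point gives $\sum_{j\ge0}\psi(v_j)\le1-\varepsilon$, that is, $\sum_{j\ge1}y_j\ge\varepsilon$.

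Let $\gamma=\varepsilon/(2k^2)$, and let $T'$ have vertices $v_0$ and $v_0+(v_j-v_0)/(1+\gamma y_j)$ for $j\ge1$. A point of $T\cap\{\psi\ge0\}$ with barycentric coordinates $\lambda$ has $\sum_{j\ge1}\lambda_jy_j\le\lambda_0$. Hence $\sum_{j\ge1}\lambda_j(1+\gamma y_j)\le1$, and the point lies in $T'$.

The volume ratio is $\prod_{j\ge1}(1+\gamma y_j)$. To bound it from below, decrease the $y_j$ until their sum is $\varepsilon$, keeping $y_j\ge-1$. On the resulting polytope, the product is log-concave and so is minimized at a vertex. It is therefore at least

$$(1-\gamma)^{k-1}\big(1+\gamma(k-1+\varepsilon)\big)\ge1+\gamma\varepsilon-k^2\gamma^2=1+\frac{\varepsilon^2}{4k^2}.\qquad\square$$

**Lemma 6.2.** *Let $m\ge4$, $1\le k\le m$ and $1\le\varrho\le2$. Let $t^*\in\mathbb R^k$ be unknown, with $\|t^*\|\le3$. Suppose that for any $z\in\mathbb R^k$ with $\|z\|\le4$, an oracle returns $(a,h)$ such that*

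$$\|t-z\|^2\le\min\{2(1+1/k)\varrho^2-a,\ \ a+\langle h,t-z\rangle\}\qquad\text{for all }t\in\mathcal B(t^*,\varepsilon).\tag{17}$$

*Then $m^{O(1)}$ oracle calls and arithmetic operations suffice to find a point within $(1+2\varepsilon)\varrho$ of $t^*$.*

*Proof.* We maintain a center $c$, initially $0$, such that $u=t^*-c$ has norm at most $3$. Call $c$ *far* if $\|u\|^2\ge(1+3\varepsilon)\varrho^2$. If $c$ is far, then all of $\mathcal B(t^*,\varepsilon)$ is at distance at least $\varrho$ from $c$.

*Accepted and rejected points.* Accept a point $z$ if $\|z\|\le4$ and the oracle's answer satisfies $a+\|z-c\|^2\ge\varrho^2$. For an accepted $z$, the first bound in (17) at $t=t^*$ gives

$$\|u\|^2-2\langle u,z-c\rangle\le(1+2/k)\varrho^2.\tag{18}$$

For a rejected $z$, define the affine function

$$\psi(t)=\begin{cases}4-\langle t,z\rangle/\|z\|&\text{if }\|z\|>4,\\ a+\langle h,t-z\rangle-\|t-z\|^2+\|t-c\|^2-\varrho^2&\text{otherwise.}\end{cases}$$

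Then $\psi(z)<0$. If $c$ is far, then $\psi\ge0$ on $\mathcal B(t^*,\varepsilon)$. In the second case this follows from the second bound in (17).

*One round.* Start with a regular simplex $T$ circumscribed about $\mathcal B(0,4)$, and examine its test points. If one is rejected, shrink $T$ by Lemma 6.1 and repeat. If $c$ is far, then $T$ always contains $\mathcal B(t^*,\varepsilon)$.

Consequently, $c$ is not far if the volume of $T$ drops below that of an $\varepsilon$-ball, or if some $\psi$ is nonpositive at every vertex. In either case we output $c$ and stop. Otherwise, after $O(k^3m^2\log(4km))$ shrinking steps, we reach a simplex whose test points are all accepted. We end the round by setting

$$c\leftarrow c+\frac{\varepsilon}{200}(\bar v-c).$$

*Progress.* Consider the situation just before this update. As an average of accepted points, $\bar v$ has norm at most $4$. Hence $\|\bar v-c\|\le10$.

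Suppose $c$ is far. Then $t^*=\sum_i\lambda_iv_i$ for some probability vector $\lambda$, and

$$\sum_i\lambda_iz_i-c=\frac{(k+1)(\bar v-c)-(1-\varepsilon)u}{k+\varepsilon}.$$

Average (18) with these weights and multiply by $k+\varepsilon$:

$$(k+2-\varepsilon)\|u\|^2-2(k+1)\langle u,\bar v-c\rangle\le(k+2+3\varepsilon)\varrho^2.$$

Since $c$ is far, $2(k+1)\langle u,\bar v-c\rangle\ge\varepsilon(3k+2-3\varepsilon)\varrho^2$. Thus $\langle u,\bar v-c\rangle\ge\varepsilon/2$, and the update decreases $\|u\|^2$ by at least $\varepsilon^2/400$.

If $c$ is not far, the update moves it by at most $\varepsilon/20$. Afterwards $\|u\|\le(1+2\varepsilon)\varrho\le3$.

Run $3600m^2$ rounds and output $c$. Since $\|u\|^2\le9$ initially, the center is not far in some round. After that round, both cases preserve $\|u\|\le(1+2\varepsilon)\varrho$. $\square$

We can now state the full algorithm. Put $\varrho=\sqrt{1+C_1\varepsilon}$.

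**Algorithm LOCATE.**

1. Make the plain call CUT$(\mathcal B(x_0,R),1)$. If it returns a certificate, set $q_0=\sum_j\lambda_jp_j$. Otherwise it returns a single point, which we call $q_0$. If $m<\max\{4,C_1\}$, output $q_0$.
2. Make the plain call CUT$(\mathcal B(q_0,3),m)$. If it returns a certificate, output $\sum_j\lambda_jp_j$. Otherwise let $F$ be the returned flat.
3. Let $k=\dim F$. If $k=0$, output the point $F$.
4. Identify $F$ isometrically with $\mathbb R^k$, with origin at the projection of $q_0$. Run Lemma 6.2 in $F$, answering its oracle calls by Lemma 5.2 with $h$ projected onto the directions of $F$. If a call produces a $(k-1)$-flat, replace $F$ by it and return to Line 3. Otherwise output the point found.

*Proof of Theorem 1.2 for $\kappa>d$.* Line 4 runs fewer than $m$ times, so there are $(2m)^{O(1)}$ calls to CUT. By Lemma 5.1(2), all probes are clean except with probability $\Lambda^{-d}d^{O(m)}\le\delta/2$. Choose $\delta'$ in Fact 2.3 so that all roundings are correct except with probability $\delta/2$. Assume that neither failure occurs.

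By (11) or Lemma 5.1(3), $\|q_0-x^*\|\le3$. This is $1+O(\varepsilon)$ when $m<\max\{4,C_1\}$. An output at Line 2 is within $\sqrt{1+5\varepsilon}$ of $x^*$, by (11).

The flat found at Line 2 is within $\varepsilon$ of $x^*$. Suppose inductively that the current flat $F$ has this property, and let $t^*$ be the projection of $x^*$ onto $F$. In the coordinates of $F$ we have $\|t^*\|\le3$. So each $z\in F$ with $\|z\|\le4$ is within $8$ of $x^*$, and Lemma 5.2 applies to it. In particular, any new flat is again within $\varepsilon$ of $x^*$.

Moreover, $\mathcal B(t^*,\varepsilon)\subseteq\mathcal B(x^*,2\varepsilon)$ and $2G+C_1\varepsilon\le2G\varrho^2$, so (12) implies (17). An output at Line 3 or 4 is therefore within $(1+2\varepsilon)\varrho=1+O(\varepsilon)$ of $x^*$. Undoing the scaling (5), in every case

$$\|\hat x-x^*\|\le\big(1+O(1/m)\big)\frac{\kappa}{\kappa-1}\,\Lambda r^*.$$

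Since $\kappa>d$, this is the claimed distance.

By Lemma 5.1(1), each call to CUT makes $O(d^2\log(\kappa+R/r^*))$ queries, which gives the query bound.

It remains to bound the running time. The body $P_j$ contains $s_j+E_j$, so $P_{j+1}$ contains a known translate $c'+E_j/2$. It also lies in $c'+50dE_j$, so Fact 2.3 applies to it. Line 4 of CUT minimizes the explicit convex function $\sum_i\lambda_i\ell_i(q)+\rho\|\sum_i\lambda_i\nabla\ell_i\|$ over a simplex. For clean probes, its coefficients are bounded by a polynomial in $\kappa$ and $R/r^*$, so the ellipsoid method solves it within the stated time. Finally, we halt the algorithm if it exceeds its query or time budget, which can happen only after a failure. $\square$

## A Other related work

Belloni et al. [1] and Risteski and Li [12] study oracles whose errors are small everywhere. In the outlier model, the errors are unbounded but confined to a small set. The query complexity with exact values is studied in [4, 14]. Filmus, Moran and Nesterova [5] use Jung's theorem to analyze the optimal reconstruction of a point from approximate linear queries. There the relevant dimension is the ambient one. In our problem it is set by a trade-off against the volume of the outliers.

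Several of our tools come from earlier work. The interpolation theory of [13] is already used for the lower bound in [3], and we use it for the algorithms. CUT builds on the randomized center-of-gravity method [2], and its stopping rule is an accuracy certificate in the sense of [10]. The small center updates in Lemma 6.2 resemble those in enclosing-ball algorithms such as [11]. Those algorithms can find a point outside the current ball, whereas ours has only the test (17).

## B Missing proofs from Section 2

*Proof of Fact 2.2.* The unit ball contains the product of a $k$-ball of radius $\sqrt{k/d}$ and a $(d-k)$-ball of radius $\sqrt{1-k/d}$. Compare volumes, and use $(d/(d-k))^{d-k}\le e^k$. $\square$

*Proof of Fact 2.3.* We use three published results. For the first two, choose coordinates in which the uniform distribution on $P$ has mean zero and identity covariance.

- $\mathcal B(0,1)\subseteq P\subseteq\mathcal B(0,d+1)$ [7].
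- A halfspace containing a point of norm $t$ contains at least a $1/e-t$ fraction of $P$ [2].
- Under the hypothesis of Fact 2.3, one can sample within total variation distance $\zeta$ of the uniform distribution on $P$ in time polynomial in $d$ and $\log(1/\zeta)$ [9].

By Hoeffding's inequality, polynomially many samples give, with probability $1-\delta'$, an empirical mean $c$ and covariance $\Sigma$ with $\|c\|\le1/10$ and $I/2\preceq\Sigma\preceq2I$ in these coordinates. Let $E=\{v:v^\top\Sigma^{-1}v\le1/100\}$. This construction is affine equivariant, so the algorithm does not need to know the coordinates. The first result gives $c+2E\subseteq P\subseteq c+25dE$. The second gives the hyperplane property, since $1/e-(1+\sqrt2)/10>1/10$. $\square$

*Proof of Lemma 2.4.* Put $u=x^*-x$ and $L=\beta-\alpha=\beta^2/\kappa$. For any vector $v$, expanding the squares shows that

$$S(v):=\frac\alpha2\|u\|^2+\frac{\|v+\alpha u\|^2}{2L}=\frac{\|v\|^2}{2\beta}+\frac12\Big\|u+\frac v\beta\Big\|^2.$$

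Apply Fact 2.1 to $x$ and $x^*$ in both orders:

$$f(x)-f^*\ge S(\nabla f(x)),\qquad f^*-f(x)-\langle\nabla f(x),u\rangle\ge S(\nabla f(x)).$$

By smoothness, a clean probe has $\|g-\nabla f(x)\|\le\zeta:=\beta\tau\sqrt d/2$. Also $\|\nabla f(x)+\alpha u\|\le L\|u\|$, because $f-\frac\alpha2\|\cdot\|^2$ is $L$-smooth. So replacing $\nabla f(x)$ by $g$ introduces an error of at most $2N\zeta+\zeta^2/(2L)$ in each inequality. Choose $\tau$ to make this at most $\eta$. Since $u+g/\beta=x^*-p$, the two inequalities become (1) and (2). Their sum is (3). $\square$
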